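# Equilibrium Drift under Nested Constraints in Saddle Point Problems with Decision-Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking guarantees for saddle point problems with decision-dependent data take the drift of the equilibrium point as given. We ask how much drift the constraints alone can produce when each player's feasible set only grows or only shrinks. In ordinary strongly convex minimization, the total squared drift is then bounded. We show that for equilibrium points it can grow polynomially in the horizon $T$, already with two variables per player. For curvature $\gamma$, smoothness $L$ and sensitivity $\varepsilon$, the worst case over all dimensions is $\Theta(T^{\vartheta})$, where $\vartheta=\frac2\pi(\arccos\frac\gamma L+\arcsin\varepsilon)$. With $k$ variables per player, the exponent is zero for $k=1$ and comparable to $\vartheta$ for every $k\ge2$. It converges to $\vartheta$ at a polynomial rate in $k$ without ever reaching it. If one set grows while the other shrinks, the worst-case exponent is instead of order $\varepsilon L/\gamma$. The same exponents govern the optimal cumulative tracking error.

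## 1 Introduction

In many stochastic optimization problems the data react to the decisions that are deployed. Demand in a competitive market, for instance, responds to the prices of all providers. Wood and Dall'Anese [1] model such situations by time-varying saddle point problems with a distributional map. They show that primal-dual algorithms track the equilibrium points $\bar z_t$, with an error controlled by the drift $\Delta_t=\|\bar z_{t+1}-\bar z_t\|$. A bound on the drift is one of their assumptions.

In this work we study the drift caused by the constraints. We fix the objective $f$ and the distributional map $D$, and consider

$$
\min_{x\in\mathcal X_t}\max_{y\in\mathcal Y_t}\ \mathbb E_{w\sim D(x,y)}[f(x,y,w)],\qquad t=0,\dots,T, \tag{1}
$$

where each of the sequences $\mathcal X_t\subset\mathbb R^n$ and $\mathcal Y_t\subset\mathbb R^m$ is monotone under inclusion. In a market, this describes pricing rules that accumulate over time or are gradually lifted. The quantity of interest is

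$$S_T=\sum_{t=0}^{T-1}\Delta_t^2 .$$

One might expect $S_T$ to be bounded. When a fixed $\gamma$-strongly convex function is minimized over shrinking convex sets, a move of length $\Delta_t$ raises the optimal value by at least $\gamma\Delta_t^2/2$, and the sum telescopes. We show that coupling between the players and decision dependence can each destroy this property, however weak they are, and we quantify the resulting growth.

### 1.1 Related Work

**Decision-Dependent Distributions.** Equilibrium points extend the performatively stable points of [3] to minimax problems [2]. Tracking bounds in terms of their drift appear in [1] and, for minimization, in [4].

**Time-Varying Problems.** Hadiji, Sachs and Guzmán [5] bound the cumulative squared error of contractive algorithms in terms of $S_T$. They call a problem *tame* if $S_T=O(T^a)$ for some $a<1$. We prove that nested constraints imply tameness, and we find the best exponent. Sensitivity bounds for smoothly parametrized constraints are given in [6]. Nested feasible sets are studied for convex body chasing in [7] and for convex minimization in [8]. We are not aware of earlier bounds on $S_T$ for saddle points or equilibria under nested constraints.

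**Methods.** Our upper bound is a multiplier argument in the spirit of Zames and Falb [9], whose general multipliers require a potential in the vector case [10]. The link between rotation angles and weak forms of cyclic monotonicity goes back to Asplund [11]. Exponents that depend on conditioning have also been reported for the Frank–Wolfe method [12, Section 1.6].

The closest relative of our low-dimensional example is due to Antonelli and Young [13]. They show that curves obeying a vertical cone condition in the Heisenberg group can have Hausdorff dimension above two. We also borrow the reuse of coordinates across scales from Assouad [14], the idea of lifting a Hölder path from Lyons and Victoir [15], and a subdivision argument from L. C. Young [16].

### 1.2 Contributions

*(c1) Arbitrary Dimension.* We determine the worst-case order of $S_T$. We also show that it changes when the two feasible sets move in opposite directions (Theorem 3.1).

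*(c2) Fixed Dimension.* Our main result shows that polynomial growth begins at exactly two variables per player. It also bounds, from both sides, how fast the exponent approaches its limit as the dimension grows (Theorem 3.3).

*(c3) Online Algorithms.* We show that the primal-dual method attains these rates and that no online algorithm improves on them (Theorem 4.1).

## 2 Equilibrium Points

Write $z=(x,y)$, $\mathcal Z_t=\mathcal X_t\times\mathcal Y_t$ and $\Phi(z;z')=\mathbb E_{w\sim D(z')}f(z,w)$. All expectations are assumed finite.

**Definition 1** (***Equilibrium Points*** [1]). A point $\bar z_t\in\mathcal Z_t$ is an equilibrium point if it is a saddle point of $\Phi(\cdot\,;\bar z_t)$ over $\mathcal Z_t$. □

### 2.1 Theoretical Framework

The first three assumptions are those of [1].

**Assumption 1** (***Strong-Convexity-Strong-Concavity***). For every $w$, the function $f(\cdot,w)$ is continuously differentiable, $\gamma$-strongly convex in $x$ and $\gamma$-strongly concave in $y$. □

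**Assumption 2** (***Joint Smoothness***). The map $g=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz in $z$ and $L$-Lipschitz in $w$. □

**Assumption 3** (***Sensitivity***). The map $D$ is $\varepsilon$-Lipschitz in the Wasserstein-1 distance, and $\rho:=\varepsilon L/\gamma<1$. □

Let $G(z;z')=\mathbb E_{w\sim D(z')}g(z,w)$ and $G(z)=G(z;z)$, with blocks $G^x$ and $G^y$.

**Assumption 4** (***Nested Sets***). The sets $\mathcal X_t,\mathcal Y_t$ are nonempty, compact and convex, and each sequence is monotone under inclusion. Every $\mathcal Z_t$ lies in the unit ball, and $\|G(0)\|\le L$. □

The last sentence is a normalization, obtained by rescaling $z$ and $w$ together. An *instance* is a problem (1) satisfying Assumptions 1–4. It is *aligned* if both sequences increase or both decrease. It is *opposed* if one increases and the other decreases. Inclusions need not be strict.

We use the following facts from [1, Theorem 2.2, Lemma 2.3, Proposition 3.1]. The map $G(z;\cdot)$ is $\varepsilon L$-Lipschitz. The map $G$ is $\mu$-strongly monotone, with $\mu=\gamma-\varepsilon L$, and $2L$-Lipschitz. The equilibrium is the unique point of $\mathcal Z_t$ such that

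$$
\langle G^x(\bar z_t),x-\bar x_t\rangle\ge0,\qquad \langle G^y(\bar z_t),y-\bar y_t\rangle\ge0\qquad\text{for all }(x,y)\in\mathcal Z_t. \tag{2}
$$

The normalization gives $\|G(z;z')\|\le3L$ for $z,z'$ in the unit ball.

Define

$$
\phi_0=\arccos(\gamma/L),\qquad\phi_1=\arcsin\varepsilon,\qquad\phi=\phi_0+\phi_1,\qquad\vartheta=2\phi/\pi .
$$

The condition $\rho<1$ is equivalent to $\vartheta<1$. We exclude the degenerate case $\gamma=L$, $\varepsilon=0$, so that $\vartheta>0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\gamma,L,\varepsilon)$.

**Lemma 2.1** (***Contraction***). For $\eta=\cos\phi/(L\cos\phi_1)$, the map $I-\eta G$ is $\sin\phi$-Lipschitz. □

*Proof.* Changing the two arguments of $G(z;z')$ one at a time gives the Lipschitz constant $\sqrt{1-2\eta\gamma+\eta^2L^2}+\eta\varepsilon L$. Since $\eta L=\cos\phi_0-\sin\phi_0\tan\phi_1$, the square root equals $\sin\phi_0/\cos\phi_1$. The total is $(\sin(\phi-\phi_1)+\cos\phi\sin\phi_1)/\cos\phi_1=\sin\phi$. ∎

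**Definition 2** (***Chains***). For a sequence $z_0,\dots,z_T$, put $M(t,s)=\langle G(z_t),z_s-z_t\rangle$. The sequence is a chain if $M(t,s)\ge0$ whenever $s\le t$. For $s\le t$ we write $A(s,t)=-M(s,t)$. □

Subsequences of chains are chains. By (2), the equilibria of increasing sets form a chain. Strong monotonicity and Lipschitz continuity give

$$
\mu\|z_t-z_s\|^2\le A(s,t)-M(t,s)\le2L\|z_t-z_s\|^2 . \tag{3}
$$

### 2.2 A Model Problem

Our lower bounds use a quadratic objective and a location family. Let $x=(x',x'')$ and $y=(y',y'')$ lie in $\mathbb R^r\times\mathbb R$, and write $\zeta=x'+iy'$ and $w=w_1+iw_2\in\mathbb C^r$. Set

$$
f=\tfrac\gamma2\|x\|^2-\tfrac\gamma2\|y\|^2-L\sin\phi_0\,\langle x',y'\rangle+L\langle w_1,x'\rangle-L\langle w_2,y'\rangle .
$$

Let $D(z)$ be the law of $w_0+i\varepsilon e^{i\phi}\zeta$, where $w_0$ has mean zero. The primed part of $g$ is $Le^{i\phi_0}\zeta+Lw$, so Assumptions 1–3 hold. Since $e^{i\phi_0}+i\sin\phi_1e^{i\phi}=\cos\phi_1e^{i\phi}$, we have

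$$
G(\zeta,x'',y'')=(\lambda e^{i\phi}\zeta,\ \gamma x'',\ \gamma y''),\qquad\lambda=L\cos\phi_1. \tag{4}
$$

Suppose that points $z_0,\dots,z_T$ satisfy $\langle G^x(z_t),x_s-x_t\rangle\ge0$ and $\langle G^y(z_t),y_s-y_t\rangle\ge0$ for $s\le t$. By (2), they are the equilibria of the increasing sets $\mathcal X_t=\operatorname{conv}\{x_0,\dots,x_t\}$ and $\mathcal Y_t=\operatorname{conv}\{y_0,\dots,y_t\}$. As $G$ is linear, these sets can be scaled into the unit ball.

We will also use a *doubling* device. If $\zeta_t=(p_t,ip_t)$, then the primed parts of the two inner products above both equal $\lambda\operatorname{Re}\langle e^{i\phi}p_t,p_s-p_t\rangle$. Hermitian products are linear in the first argument.

## 3 Drift Bounds

### 3.1 Arbitrary Dimension

We say that the data enter *additively* if $f(z,w)=f_0(z)+\langle b(w),z\rangle$. The charging market of [1] has this form.

**Theorem 3.1** (***Drift in Arbitrary Dimension***). Let $T\ge1$.

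1. Every instance satisfies $S_T\le CT^\vartheta$, and some aligned instance has $S_T=T^\vartheta$.
2. Every opposed instance satisfies $S_T\le CT^{4\rho}$.
3. Let $\rho>0$. Every opposed instance with additive data satisfies $S_T\le CT^{\frac2\pi\arcsin\rho}$. Some such instance, with $\mathcal Y_t=\{0\}$, has $S_T=T^{\frac2\pi\arcsin\rho}$. □

Thus coupling alone can cause unbounded drift only when the sets move in the same direction. Decision dependence can cause it even in a minimization problem.

The proof relies on an inequality for fractional differences. For $\beta\in(0,1)$, write $(1-u)^\beta=1-\sum_{j\ge1}a_ju^j$. Then $a_j>0$, $\sum_ja_j=1$ and $a_j\asymp j^{-1-\beta}$. For a finitely supported sequence $(z_t)_{t\in\mathbb Z}$, define

$$
(\mathcal L_\pm z)_t=\sum_{j\ge1}a_j\,(x_t-x_{t-j},\ y_t-y_{t\pm j}),\qquad
\mathcal E(z)=\frac12\sum_{s<t}a_{t-s}\|z_t-z_s\|^2 .
$$

For $\mathcal L=\mathcal L_\pm$ we have $\sum_t(\mathcal Lz)_t=0$ and $\sum_t\langle z_t,(\mathcal Lz)_t\rangle=\mathcal E(z)$.

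**Lemma 3.2** (***Fractional Differences***). Let $\alpha=\cos(\pi\beta/2)$. If $v$ is finitely supported and $\|v_t-v_s\|\le\alpha\|z_t-z_s\|$ for all $s,t$, then

$$
\Big|\sum_t\langle v_t,(\mathcal Lz)_t\rangle\Big|\le\mathcal E(z)-\frac{1-\alpha}{4\pi}\sum_t\|z_{t+1}-z_t\|^2 .\qquad\square
$$

*Proof.* Integrals are over $\omega\in[-\pi,\pi]$ with normalized measure. Put $\ell=|1-e^{-i\omega}|$ and $\theta=\beta(\pi-|\omega|)/2$. On each block, $\mathcal L$ is a Fourier multiplier with modulus $\ell^\beta$ and argument $\pm\theta$. Hence $\mathcal E(z)=\int\ell^\beta\cos\theta\,\|\hat z\|^2$. The hypothesis gives $\mathcal E(v)\le\alpha^2\mathcal E(z)$, so the left side is at most

$$
\int\ell^\beta\|\hat v\|\|\hat z\|\le\frac{\mathcal E(v)}{2\alpha^2}+\int\frac{\alpha^2\ell^\beta}{2\cos\theta}\|\hat z\|^2
\le\mathcal E(z)-\int\ell^\beta\,\frac{\cos^2\theta-\alpha^2}{2\cos\theta}\|\hat z\|^2 .
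$$

Concavity of the cosine gives $\cos\theta-\alpha\ge(1-\alpha)|\omega|/\pi\ge(1-\alpha)\ell/\pi$. Also $\ell^\beta\ge\ell/2$. The last integral is therefore at least $\frac{1-\alpha}{4\pi}\int\ell^2\|\hat z\|^2$, and Parseval's identity concludes the proof. ∎

*Proof of Theorem 3.1.* For the upper bounds, reverse time if necessary so that $\mathcal X_t$ increases.

*Upper bound in 1.* Take $\beta=1-\vartheta$, so that $\alpha=\sin\phi$. Use $\mathcal L_-$ for aligned instances and $\mathcal L_+$ for opposed ones. Set $\bar z_t=\bar z_0$ for $t\notin[0,T]$, and write $G_t=G(\bar z_t)$. By Lemma 2.1, we may apply Lemma 3.2 to $z_t=\bar z_t-\bar z_0$ and $v_t=z_t-\eta(G_t-G_0)$. This gives

$$
cS_T\le\sum_t\langle G_t,(\mathcal Lz)_t\rangle=\sum_{s<t}a_{t-s}Q(s,t). \tag{5}
$$

Here $Q(s,t)=\langle G_t,\bar z_t-\bar z_s\rangle$ in the aligned case, and $Q(s,t)=\langle G^x_t,\bar x_t-\bar x_s\rangle+\langle G^y_s,\bar y_s-\bar y_t\rangle$ in the opposed case.

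If both indices lie in $[0,T]$, then $Q\le0$ by (2). If neither does, then $Q=0$. The remaining pairs have $|Q|\le C$ and total weight $2\sum_ja_j\min(j,T+1)\le CT^{1-\beta}$. This proves the bound.

We record a stronger form for later use. The aligned argument applies to any chain, and there $|Q|\le\max A$ by (3). Keeping the nonpositive terms in (5) and using (3) once more, we find that every chain satisfies

$$
\sum_{t<T}A(t,t+1)+\sum_{0\le s<t\le T}\frac{M(t,s)}{(t-s)^{1+\beta}}\le CT^{1-\beta}\max A,\qquad\beta=1-\vartheta. \tag{6}
$$

*Upper bound in 2.* Since $S_T\le4T$, we may assume $\rho\le1/4$. By repeating the last set, we may also assume that $T$ is a power of two. Write $\Phi_t=\Phi(\cdot\,;\bar z_t)$ and $d_{st}=\|\bar z_t-\bar z_s\|$. For $s<t$, the point $(\bar x_s,\bar y_t)$ is feasible at both times, so

$$
V(s,t):=\Phi_t(\bar x_s,\bar y_t)-\Phi_t(\bar z_t)+\Phi_s(\bar z_s)-\Phi_s(\bar x_s,\bar y_t)\ge\tfrac\gamma2d_{st}^2 .
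$$

For $s<u<t$, the quantity $V(s,u)+V(u,t)-V(s,t)$ equals

$$
(\Phi_u-\Phi_s)(\bar x_s,\bar y_u)-(\Phi_u-\Phi_s)(\bar x_s,\bar y_t)+(\Phi_t-\Phi_u)(\bar x_u,\bar y_t)-(\Phi_t-\Phi_u)(\bar x_s,\bar y_t).
$$

The function $\Phi_u-\Phi_s$ is $\varepsilon Ld_{su}$-Lipschitz, and similarly for $\Phi_t-\Phi_u$. The quantity is thus at most $2\varepsilon Ld_{su}d_{ut}\le2\rho\,(V(s,u)+V(u,t))$. It follows that

$$V(s,u)+V(u,t)\le(1-2\rho)^{-1}V(s,t)\le2^{4\rho}V(s,t).$$

Repeated bisection gives $\frac\gamma2S_T\le T^{4\rho}V(0,T)\le CT^{4\rho}$.

*Upper bound in 3.* Write $G=g_0+B$, where $g_0=(\nabla_xf_0,-\nabla_yf_0)$ and $B$ is $\varepsilon L$-Lipschitz. Choose $\beta$ with $\cos(\pi\beta/2)=\rho$. Comparing both $f_0(\bar z_t)$ and $f_0(\bar z_s)$ with $f_0(\bar x_s,\bar y_t)$ gives

$$
\langle g_0^x(\bar z_t),\bar x_t-\bar x_s\rangle+\langle g_0^y(\bar z_s),\bar y_s-\bar y_t\rangle\ge f_0(\bar z_t)-f_0(\bar z_s)+\tfrac\gamma2d_{st}^2 .
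$$

Extend the sequence as before and sum with weights $a_{t-s}$. The values of $f_0$ cancel, leaving $\sum_t\langle g_0(\bar z_t),(\mathcal L_+z)_t\rangle\ge\gamma\mathcal E(z)$. Lemma 3.2 with $v_t=(B(\bar z_t)-B(\bar z_0))/\gamma$ now yields (5) for this $\beta$. Hence $S_T\le CT^{1-\beta}$, and $1-\beta=\frac2\pi\arcsin\rho$.

*Lower bounds.* We use the classical identity

$$
\operatorname{Re}\int_0^\infty e^{i\phi}(e^{-i\omega u}-1)\frac{d\omega}{\omega^{1+\beta}}=\Gamma(-\beta)\cos\Big(\phi+\frac{\pi\beta}2\Big)u^\beta,\qquad u\ge0. \tag{7}
$$

Take $\beta=1-2\phi/\pi$, so that the right side vanishes. For $\tau\in[-1,0]$, let $p(\tau)\in L^2(0,\infty)$ be the function $\omega\mapsto(e^{-i\omega\tau}-1)\omega^{-(1+\beta)/2}$. For $\sigma\le\tau$,

$$
(e^{-i\omega\tau}-1)(e^{i\omega\sigma}-e^{i\omega\tau})=(e^{-i\omega(\tau-\sigma)}-1)-(e^{-i\omega|\sigma|}-1)+(e^{-i\omega|\tau|}-1).
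$$

By (7), $\operatorname{Re}\langle e^{i\phi}p(\tau),p(\sigma)-p(\tau)\rangle=0$. By a change of variables, $\|p(\tau)-p(\sigma)\|^2$ is a constant multiple of $(\tau-\sigma)^\beta$.

The points $p_t=p(-1+t/T)$ lie in a copy of $\mathbb C^T$. Double them, set $x''=y''=0$, and scale so that $\|z_0\|=1$. Section 2.2 gives an aligned instance with $S_T=T\cdot T^{-\beta}=T^\vartheta$.

For part 3, replace $\phi$ by $\arcsin\rho$. Let $x\in\mathbb C^T\cong\mathbb R^{2T}$, $\mathcal Y_t=\{0\}$ and $f=\frac\gamma2\|x\|^2-\frac\gamma2\|y\|^2+L\operatorname{Re}\langle w,x\rangle$, with $w=w_0+i\varepsilon e^{i\phi}x$. Then $G^x=\gamma\cos\phi\,e^{i\phi}x$, and the same construction works without doubling. ∎

### 3.2 Fixed Dimension

The examples above use a new direction at every step, so they say nothing about a problem of fixed size. Let $\mathcal S_k(T)$ be the supremum of $S_T$ over aligned instances with $n,m\le k$ and the given parameters $(\gamma,L,\varepsilon)$. Define

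$$\vartheta_k=\limsup_{T\to\infty}\frac{\log\mathcal S_k(T)}{\log T}.$$

**Theorem 3.3** (***Drift in Fixed Dimension***).

1. $\mathcal S_1(T)\le C$, so $\vartheta_1=0$.
2. There is an absolute constant $c_0>0$ such that $\vartheta_k\ge c_0\vartheta$ for all $k\ge2$.
3. For all $k\ge2$,
$$
\frac c{k^{6}}\le\vartheta-\vartheta_k\le C\,\frac{(\log k)^{3/2}}{\sqrt k}.\qquad\square
$$

In particular, the exponent of Theorem 3.1 can be improved in each fixed dimension, but no smaller exponent works in all fixed dimensions, even with dimension-dependent constants.

We first give two supporting lemmas. The first shows that the equilibrium inequalities need only hold up to the increment of a function, because the spare coordinate can absorb that increment.

**Lemma 3.4** (***Lifting***). Let $\beta\in(0,1)$ and let $\zeta:[0,1]\to\mathbb C^r$ be continuous. Suppose that for each $\mathsf R\in\{\operatorname{Re},\operatorname{Im}\}$ there are a real $\frac\beta2$-Hölder function $P$ and constants $c_1>0$, $C_1\ge0$ such that

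$$
\big\langle\mathsf R(e^{i\phi}\zeta(\tau)),\mathsf R(\zeta(\sigma)-\zeta(\tau))\big\rangle\ge P(\sigma)-P(\tau)+c_1u^\beta-C_1u \tag{8}
$$

whenever $u=\tau-\sigma>0$. Then $\vartheta_{r+1}\ge1-\beta$. □

*Proof.* Replacing $P(\tau)$ by $P(\tau)+C_1\tau$, we may take $C_1=0$. For a large constant $h_0$, put $h=\sqrt{h_0-2\lambda P/\gamma}$. Then

$$
\gamma h(\tau)(h(\sigma)-h(\tau))=\lambda(P(\tau)-P(\sigma))-\tfrac\gamma2(h(\sigma)-h(\tau))^2 .
$$

The $\frac\beta2$-Hölder constant of $h$ tends to zero as $h_0\to\infty$. We can therefore make the subtracted term at most $\lambda c_1u^\beta/2$.

Use the two resulting functions $h$ as $x''(\tau)$ and $y''(\tau)$ in the model (4). Along the curve $z(\tau)$, each block of $M(\tau,\sigma)=\langle G(z(\tau)),z(\sigma)-z(\tau)\rangle$ is at least $\lambda c_1u^\beta/2$. After one fixed rescaling, sampling at the multiples of $2^{-j}$ gives an aligned instance with $T=2^j$.

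Let $m_j$ be the sum of $M(\tau,\sigma)$ over consecutive samples $\sigma<\tau$. Then $m_j\ge c'2^{j(1-\beta)}$, with $c'>0$ independent of $j$. For $\sigma<\upsilon<\tau$,

$$
M(\tau,\upsilon)+M(\upsilon,\sigma)-M(\tau,\sigma)=\langle G(z(\upsilon))-G(z(\tau)),\,z(\sigma)-z(\upsilon)\rangle .
$$

Since $G$ is $2L$-Lipschitz, this gives $m_j\le m_{j-1}+L\,\mathcal S_{r+1}(2^j)$. If $\vartheta_{r+1}<1-\beta$, we would get $m_j=o(2^{j(1-\beta)})$, a contradiction. ∎

The second lemma shows that, in fixed dimension, the second sum in (6) receives a contribution from every time scale.

**Lemma 3.5** (***Chains in Fixed Dimension***). Let $\beta=1-\vartheta$.

1. There is $K=K(\gamma,L,\varepsilon)\ge1$ such that every chain satisfies $A(s',t')\le KA(s,t)$ whenever $s\le s'\le t'\le t$.
2. Let $n,m\le k$. If a chain has $T\ge16k+8$ steps, each with $A(t,t+1)\ge\delta\max A>0$, then $\delta T^\beta\le Ck^3/\sqrt{\log T}$. □

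*Proof.* Write $G_t=G(z_t)$. For $s\le u\le t$,

$$
\begin{aligned}
A(s,u)&=A(s,t)-M(t,u)+\langle G_s-G_t,z_t-z_u\rangle,\\
A(u,t)&=A(s,t)-M(u,s)+\langle G_u-G_s,z_s-z_t\rangle .
\end{aligned}
$$

By (3) and the triangle inequality, the first identity gives $A(s,u)\le CA(s,t)+C\sqrt{A(s,t)A(s,u)}$. Hence $A(s,u)\le CA(s,t)$. The second identity then gives $A(u,t)\le CA(s,t)$. Applying the two bounds in turn proves part 1.

For part 2, measure $A$ and $M$ in units of $\max A$. Applying (6) to $z_s,\dots,z_t$ and using part 1 gives

$$A(s,t)\ge c\,\delta(t-s)^\beta. \tag{9}$$

Put $r=4k+2$ and fix a positive integer $u\le T/(4r)$. Take $B=\lfloor T/(4ru)\rfloor$ consecutive blocks $[b,b+4ru]$ in $[0,T]$. In each block choose, independently and uniformly,

$$
t_i\in b+4iu+\{0,\dots,u-1\},\qquad s_i\in b+(4i+2)u+\{0,\dots,u-1\},\qquad0\le i<r .
$$

The matrix $X_{ij}=M(t_i,s_j)$ has rank at most $n+m+1\le r/2$. Split it as $X_++X_-$, with $X_+$ upper triangular and $X_-$ strictly lower triangular.

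Since $X_+=X-X_-$, at least $r/2$ singular values of $X_+$ are at most $\|X_-\|$. Thus $|\det X_+|\le(\|X_+\|\|X_-\|)^{r/2}$. By (9), the diagonal entries of $X_+$ have modulus at least $c\delta u^\beta$. By part 1, $\|X_+\|\le rKA_b$, where $A_b=A(b,b+4ru)$. The entries of $X_-$ are nonnegative, so $\|X_-\|$ is at most their sum. Taking expectations, we obtain

$$c\,\delta^2u^{2\beta}\le rA_b\,u^{-2}\,\Sigma_b,$$

where $\Sigma_b$ is the sum of $M(t,s)$ over pairs in the block with $u<t-s<4ru$.

Applied to the block endpoints, (6) gives $\sum_bA_b\le CB^{1-\beta}$. Take square roots in the last display, sum over the blocks and use the Cauchy–Schwarz inequality. This yields $\sum_b\Sigma_b\ge c\delta^2r^{-1}B^{1+\beta}u^{2+2\beta}$. As $Bu\ge T/(8r)$,

$$
\sum_{u<t-s<4ru}\frac{M(t,s)}{(t-s)^{1+\beta}}\ge c\,\delta^2r^{-5}T^{1+\beta}.
$$

The values $u=1,4r,(4r)^2,\dots$ give $\lfloor\log T/\log(4r)\rfloor\ge c\,r^{-1}\log T$ disjoint ranges of $t-s$. Summing over them and comparing with (6) gives $\delta^2T^{2\beta}\log T\le Cr^6$. ∎

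*Proof of Theorem 3.3.* We use the following estimate several times. If $\omega$ runs over a geometric sequence of ratio at least $2$, then for all $u>0$,

$$\sum_\omega\omega^{-a}\min(1,\omega u)\le C_au^a, \tag{10}$$

where $C_a$ is bounded for $a$ in compact subsets of $(0,1)$. It follows by splitting the sum at $\omega=1/u$.

*Part 1.* We may assume that the sets increase. By (3) and (2),

$$\mu\Delta_t^2\le\langle G(\bar z_t),\bar z_t-\bar z_{t+1}\rangle\le3L\operatorname{dist}(\bar z_{t+1},\mathcal Z_t).$$

For $n=m=1$, this distance is at most the growth in the total length of the two intervals. The distances therefore sum to at most $4$.

*Part 2.* In this part all constants are absolute. For $\beta\in[\frac12,1)$, let

$$\zeta(\tau)=\sum_{l\ge0}2^{-l\beta/2}e^{-i2^l\tau}\in\mathbb C .$$

Fix $\mathsf R$ and expand $\mathsf R(e^{i\phi}\zeta)=\sum_\nu b_\nu e^{i\nu\tau}$ and $\mathsf R\zeta=\sum_\omega c_\omega e^{i\omega\tau}$. The frequencies range over $\{\pm2^l\}$, and $|b_\omega|=|c_\omega|=\frac12|\omega|^{-\beta/2}$. The left side of (8) equals

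$$\sum_{\nu,\omega}b_\nu c_\omega e^{i(\nu+\omega)\tau}(e^{-i\omega u}-1).$$

To handle the terms with $\nu+\omega\ne0$, put

$$P(\tau)=\sum_{\nu+\omega\ne0}b_\nu c_\omega\frac\omega{\nu+\omega}e^{i(\nu+\omega)\tau}.$$

This function is real. It is $\frac\beta2$-Hölder by (10), because $|\omega/(\nu+\omega)|\le2$. After subtracting $P(\sigma)-P(\tau)$, each such term has modulus $|b_\nu c_\omega||E|$, where

$$
E=(e^{-i\omega u}-1)-\frac\omega{\nu+\omega}(e^{-i(\nu+\omega)u}-1)=-i\omega\int_0^ue^{-i\omega s}(1-e^{-i\nu s})\,ds .
$$

The first expression gives $|E|\le6$. The integral gives $|E|\le2|\omega|u$ and $|E|\le|\omega\nu|u^2/2$. Integration by parts gives $|E|\le2|\nu|u$. Hence $|E|\le6\min(1,|\omega|u)\min(1,|\nu|u)$, and by (10) these remainders total at most $Cu^\beta$.

For either choice of $\mathsf R$, the terms with $\nu+\omega=0$ sum to

$$\frac12\sum_{l\ge0}2^{-l\beta}\big(\cos(\phi-2^lu)-\cos\phi\big).$$

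Bound $\cos(\phi-v)-\cos\phi$ below by $v\sin\phi-v^2/2$ for $v\le1$, and by $-2$ otherwise. The sum is then at least

$$
\frac{u\sin\phi}2\sum_{1\le2^l\le1/u}2^{l(1-\beta)}-Cu^\beta\ge\frac{\sin\phi}{2(1-\beta)}(u^\beta-u)-Cu^\beta .
$$

Since $\sin\phi\ge\vartheta$, condition (8) holds with $1-\beta=c_0\vartheta$ for a small absolute $c_0$. Lemma 3.4 gives $\vartheta_k\ge\vartheta_2\ge c_0\vartheta$.

*Part 3, right inequality.* Let $r$ be large, and put $\beta=1-\vartheta+\delta$ with $0<\delta\le\vartheta/2$. Let $\Lambda=r^{1/\beta}$, and let $U_1,\dots,U_r$ be independent and uniform on $[0,1]$. Define $p(\tau)\in\mathbb C^r$ by

$$
p_j(\tau)=\sum_{\omega\in\Omega_j}\omega^{-\beta/2}e^{-i\omega\tau},\qquad\Omega_j=\{\Lambda^{l+U_j}:l\ge0\}.
$$

For the doubled curve $\zeta=(p,ip)$, the left side of (8) is

$$
\sum_{j=1}^r\sum_{\nu,\omega\in\Omega_j}(\nu\omega)^{-\beta/2}\operatorname{Re}\big[e^{i\phi}e^{-i\nu\tau}(e^{i\omega\sigma}-e^{i\omega\tau})\big].
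$$

Put $P(\tau)=\sum_j\sum_{\nu<\omega}(\nu\omega)^{-\beta/2}\cos(\phi+(\omega-\nu)\tau)$, with $\nu,\omega\in\Omega_j$. It is $\frac\beta2$-Hölder by (10). Subtracting $P(\sigma)-P(\tau)$ replaces the bracket, for $\nu<\omega$, by $e^{i\phi}e^{i\omega\sigma}(e^{-i\nu\tau}-e^{-i\nu\sigma})$. Every term with $\nu\ne\omega$ then has modulus at most $(\nu\omega)^{-\beta/2}\min(2,u\min(\nu,\omega))$. Summing first over the larger frequency and using (10), these terms total at most $Cr\Lambda^{-\beta/2}u^\beta=C\sqrt r\,u^\beta$.

A term with $\nu=\omega$ equals $u^\beta\psi(\omega u)$, where $\psi(v)=v^{-\beta}(\cos(\phi-v)-\cos\phi)$. Introduce the $1$-periodic function $\Psi(s)=\sum_{l\in\mathbb Z}\psi(\Lambda^{l+s})$. Since $|\psi(v)|\le v^{1-\beta}$, including the indices $l<0$ changes the sum by at most $Cru$. The left side of (8) is thus at least

$$
P(\sigma)-P(\tau)+ru^\beta\Big[\frac1r\sum_{j=1}^r\Psi(U_j+\log_\Lambda u)-\frac C{\sqrt r}\Big]-Cru . \tag{11}
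$$

By (7),

$$\int_0^1\Psi=\frac{|\Gamma(-\beta)|\sin(\pi\delta/2)}{\log\Lambda}\ge\frac{c\,\delta}{\log r}.$$

We have $|\psi(v)|\le2v^{-\beta}\min(1,v)$ and $|v\psi'(v)|\le2v^{1-\beta}$. With (10), these bounds give $|\Psi|\le C$ and $|\Psi(s)-\Psi(s')|\le C(|s-s'|\log\Lambda)^\beta$.

Apply Hoeffding's inequality and a union bound on a grid in $[0,1]$ of spacing $1/(\Lambda\log\Lambda)$, which has at most $r^C$ points. We obtain values $U_j$ for which $\frac1r\sum_j\Psi(U_j+s)$ is within $C\sqrt{(\log r)/r}$ of $\int_0^1\Psi$, for every $s$. The bracket in (11) is then bounded below by a positive number, provided $\delta=C'(\log r)^{3/2}/\sqrt r$ with $C'$ large.

For large $r$ this $\delta$ is at most $\vartheta/2$, and Lemma 3.4 gives $\vartheta_{2r+1}\ge\vartheta-\delta$. Since $\vartheta_k$ is nonnegative and nondecreasing in $k$, enlarging $C$ covers all $k\ge2$.

*Part 3, left inequality.* Let $\beta=1-\vartheta$ and fix $G$ with $n,m\le k$. For $\delta\in(0,1]$, let $N(\delta)$ be the largest number of points in a chain whose steps all satisfy $A(t,t+1)\ge(\delta/K)\max A>0$. A single point counts as such a chain. The function $N$ is nonincreasing, and it is finite by (6). We claim that

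$$N(\delta\delta')\le N(\delta)N(\delta'). \tag{12}$$

Take a chain admissible for $\delta\delta'$, in units where $\max A=1$. Mark the index $0$. After each marked index $s$, mark the first $t>s$ with $A(s,t)\ge\delta/K$. There are at most $N(\delta)$ marked points. Each begins a run that ends just before the next marked point, or at the end of the chain. By Lemma 3.5(1), $\max A\le\delta$ on each run, so a run has at most $N(\delta')$ points. This proves (12).

Take $T_0=\lceil\exp(C'k^6)\rceil$ with $C'$ large, and put

$$\beta'=\beta+\frac{\log2}{\log T_0}<1,\qquad\delta_0=T_0^{-\beta'}=\tfrac12T_0^{-\beta}.$$

By Lemma 3.5(2), no chain admissible for $\delta_0$ has $T_0$ or more steps. Thus $N(\delta_0)\le T_0$, and (12) gives $N(\delta)\le T_0\delta^{-1/\beta'}$ for all $\delta$.

Now take any instance with increasing sets, and suppose that $j$ of its steps have $A(t,t+1)\ge\delta\max A>0$. The left endpoint of the first such step and the right endpoints of all of them form a chain. By Lemma 3.5(1) it is admissible for $\delta$, so $j\le T_0\delta^{-1/\beta'}$. The $j$th largest value of $A(t,t+1)$ is therefore at most $(T_0/j)^{\beta'}\max A$.

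Since $\max A\le6L$, summing over $j$ and using (3) gives $S_T\le C_kT^{1-\beta'}$, where $C_k$ depends only on $k$ and the parameters. Hence $\vartheta_k\le1-\beta'\le\vartheta-ck^{-6}$. ∎

Two questions remain open. We have not determined the exact value of $\vartheta_k$ for $k\ge2$. For opposed instances with non-additive data, we know only that the dimension-free exponent lies between $\frac2\pi\arcsin\rho$ and $\min(\vartheta,4\rho)$.

## 4 Online Algorithms

As in [1], the decision $z_t$ is made before the problem at time $t$ is revealed. The conceptual primal-dual algorithm is $z_{t+1}=\Pi_{\mathcal Z_t}(z_t-\eta G(z_t))$, and we run it with the step size of Lemma 2.1.

**Theorem 4.1** (***Optimal Tracking***).

1. On every instance, the primal-dual algorithm satisfies
$$
\sum_{t=0}^T\|z_t-\bar z_t\|^2\le\Big(\frac{\|z_0-\bar z_0\|+\sqrt{S_T}}{1-\sin\phi}\Big)^2 .
$$
2. Fix an instance and any online algorithm, which may be randomized and may know $f$ and $D$. By repeating some of the constraint sets, one obtains an instance of horizon $2T$ on which the expected cumulative squared error is at least $S_T/4$. □

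*Proof.* Part 1 is the contraction argument of [1, 5]. By Lemma 2.1 and (2), the errors $e_t=\|z_t-\bar z_t\|$ satisfy $e_{t+1}\le e_t\sin\phi+\Delta_t$. The claim follows from the triangle inequality in $\ell^2$.

For part 2, present $\mathcal Z_j$ at time $2j$. At time $2j+1$, present $\mathcal Z_j$ or $\mathcal Z_{j+1}$ according to an independent fair coin. The decision at that time is independent of the coin, so its expected squared error is at least $\Delta_j^2/4$. Sum over $j$, and fix an outcome of the coins that achieves at least the average. ∎

Consequently, the minimax cumulative squared error under nested constraints is $\Theta(T^\vartheta)$ when the dimension is unrestricted. For aligned instances with at most $k$ variables per player, its growth exponent is $\vartheta_k$.

## 5 Illustration on a Charging Market

Consider the market model of [1] with two regions and objective $\frac12\|x\|^2-\frac12\|y\|^2-\langle a,x\rangle+\langle b,y\rangle$, so that $\gamma=L=1$. In the first region, let the mean changes in demand be $\mathbb Ea_1=\varepsilon y_1$ and $\mathbb Eb_1=-\varepsilon x_1$, in a location family with $0<\varepsilon<1$. In the second region, let them be zero. Then $G$ has the form (4), with $\lambda e^{i\phi}$ replaced by $1+i\varepsilon$.

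If prices are subject only to tightening bounds in each region separately, the problem splits into two scalar games, and $S_T$ is bounded by Theorem 3.3(1). Suppose instead that each provider's pair of prices is confined to a shrinking polygon. The proof of Theorem 3.3(2) applies with the angle $\arctan\varepsilon$, after reversing time. Together with Theorem 3.1, it shows that the worst-case growth exponent of $S_T$ lies between $\frac{2c_0}\pi\arctan\varepsilon$ and $\frac2\pi\arcsin\varepsilon$. An arbitrarily weak response of demand to prices therefore makes the worst-case cumulative tracking error unbounded.
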